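# SHARP BOUNDS ON THE MULTIPLIERS IN MULTIOBJECTIVE DUALITY WITHOUT CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dual of a multiobjective program may approach an efficient value only as its multipliers degenerate. For convex polynomial programs we find the exact worst-case exponent of this degeneration for the Wolfe and Mond–Weir duals, with and without the polar cones of Egudo, Weir and Mond. For quadratic data satisfying Slater's condition, the exponent is linear in the number of constraints for the Wolfe dual and exponential for the Mond–Weir dual. The cones do not restore strong duality: under Slater's condition they have exactly the effect of removing one constraint. We also find the exact Mond–Weir exponents when the objectives have affine denominators and the efficient value is attained at a single point.

## 1. Introduction

Mond and Zlobec [12] showed that a scalar convex program with an optimal solution has an exact dual, whether or not a constraint qualification holds. Following Ben-Israel, Ben-Tal and Zlobec [3], they allowed the gradient of the Lagrangian to lie in the polar of a cone of directions of constancy.

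Multiobjective duals of Wolfe and Mond–Weir type were studied by Weir [16] and Egudo [8], and Weir and Mond [17] removed the constraint qualification at properly efficient points. Egudo, Weir and Mond [9] added cones of constancy of the objectives. They stated strong duality at every efficient point for the resulting duals (D1) and (D3), and the approach was continued in [13]. However, their cones treat objectives and constraints separately, and strong duality can fail (see Remark (i) of Section 4). One must therefore ask how closely these duals can approach an efficient value, and with what multipliers.

Qualitative answers go back to the density theorem of Arrow, Barankin and Blackwell [2]. Che, Kim, Kojima and Ryan [7] characterised efficient points by successive weighted sums, and Boţ and Wanka [6] compared duals through their image sets. The closest quantitative results are the error bounds of Wang and Pang [15], Borwein, Li and Yao [4], and Yi, Li and Pong [19]. The last gives the Hölder exponent $d^{-\min\{m,n\}}$ for $m$ convex inequalities of degree $d$ in $n$ variables. With $q$ objectives and $p$ constraints, a direct penalty argument from this bound leads to multiplier exponents of order $d^{p+q}$ and does not distinguish between the duals.

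This paper determines the least $\theta$ such that multipliers of size $O(\varepsilon^{-\theta})$ always bring the dual objective within $\varepsilon$ of an efficient value. We treat every even degree, every $p\ge1$ and every $q\ge2$, with no restriction on the number of variables. For convex quadratic programs, the Wolfe dual has exponent $p+q-1$ under Slater's condition and $2^p+q-2$ without it. The Mond–Weir dual has exponent $q2^p-1$ in both cases. The duals (D1) and (D3), for which strong duality would mean exponent zero, have exponents $p+q-2$ and $q2^{p-1}-1$. For quadratic objectives with affine denominators, at efficient values attained at a single point, the exponent of (D3) is $2^{q-2}(2^p-1)$.

## 2. Notation and preliminaries

Let $Q$ and $P$ be disjoint index sets with $q\ge2$ and $p\ge1$ elements. Put $m=p+q$ and fix an even integer $d\ge2$. We study

$$\text{minimise } f(x)=(f^i(x))_{i\in Q}\quad\text{subject to } g^j(x)\le0,\ j\in P,\quad x\in X,\tag{MP}$$

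where the $g^j$ are convex polynomials of degree at most $d$. The program is called *convex* if $X=\mathbb R^n$ and the $f^i$ are also such polynomials. It is called *fractional* if $X$ is open and convex and $f^i=k^i/l^i$, where $k^i$ is such a polynomial and $l^i$ is affine and positive on $X$. These objectives are pseudoconvex.

The *equality set* of a system of inequalities consists of the indices for which equality holds at every solution in $X$. As in [9], $P^=$ is the equality set of the constraints, $Q^{r=}(u)$ is that of the system $f^i(x)\le f^i(u)$, $i\ne r$, and $Q^=(u)=\bigcup_r Q^{r=}(u)$. The cone $D_K^=(u)$ consists of the directions $v$ such that all functions indexed by $K$ are constant on some segment $[u,u+tv]$, $t>0$. A star denotes the polar cone.

Let $\mathbf 1=(1,\dots,1)$. For $J\subset P$, the mixed dual (compare [11, 18]) is

$$\text{maximise } f(u)+\sum_{j\notin J}y_jg^j(u)\,\mathbf 1\tag{M$_J$}$$

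subject to $u\in X$, $\lambda>0$, $\sum\lambda_i=1$, $y\ge0$, the sign conditions $y_jg^j(u)\ge0$ for $j\in J$, and

$$\sum_{i\in Q}\lambda_i\nabla f^i(u)+\sum_{j\in P}y_j\nabla g^j(u)=0.\tag{2.1}$$

The Wolfe dual (W) has $J=\emptyset$ and the Mond–Weir dual (MW) has $J=P$. The duals (D1) and (D3) of [9] arise from (W) and (MW), respectively, by adding the constraint $g_{P^=}(u)=0$ and requiring only that the left side of (2.1) belong to $[D^=_{Q^=(u)\cup P^=}(u)]^*$.

The *size* of a dual feasible point is
$$\max\{1,\max_j y_j\}\big/\min_i\lambda_i .$$
Given an efficient point $x^*$, a dual feasible point is an *$\varepsilon$-solution* if each component of its objective is within $\varepsilon$ of the corresponding component of $f(x^*)$.

DEFINITION. A dual has *exponent* $\theta$ on a class of programs with specified efficient points if both of the following hold.

(Upper bound) For each member of the class there is a constant $C$ such that, for all small $\varepsilon>0$, some $\varepsilon$-solution has size at most $C\varepsilon^{-\theta}$.

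(Lower bound) For some member there is $c>0$ such that, for all small $\varepsilon>0$, every $\varepsilon$-solution has size at least $c\varepsilon^{-\theta}$.

We write $a\lesssim b$ for $a\le Cb$, where $C$ may depend on the program and $x^*$ but not on $\varepsilon$. For upper bounds it suffices to construct $O(\varepsilon)$-solutions. Put

$$\beta=\max\{1,(d-1)/2\},\qquad \sigma_k=(d-1)(1+\beta+\dots+\beta^{k-2}),$$

and, for $0\le t\le k-2$,

$$\theta(t,k)=d^t(1+\sigma_{k-t})-1=(d-1)\sum_{l=0}^{k-2}d^{\min\{l,t\}}\beta^{\,l-\min\{l,t\}}.\tag{2.2}$$

The first two lemmas are standard; compare [3] and [19, Proposition 2.3].

LEMMA 2.1. *Let $h$ be a convex polynomial of degree at most $d$.*

(a) *If $h$ is affine on a segment, it is affine with the same slope on every parallel line. Hence its cone of directions of constancy is a subspace $D(h)$, independent of the base point.*

(b) *If $h(0)=0$ and $h$ is positive elsewhere on a subspace $Z$, then $h(z)\gtrsim|z|^d$ for $z\in Z$, $|z|\le1$.*

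PROOF. (a) Being a polynomial, $h$ is affine on the whole line. Subtract a linear function, and recall that a finite convex function constant on one line is constant on each parallel line [14, Section 8].

(b) For a unit vector $v\in Z$, the polynomial $h(tv)=\sum a_jt^j$ is nondecreasing for $t\ge0$. Equivalence of norms on polynomials of degree at most $d$ gives $|a_j|t^j\le C_dh(tv)$. Thus $t^dh(v)\le(d+1)C_dh(tv)$ for $0\le t\le1$, and $h(v)$ is bounded away from zero. ∎

LEMMA 2.2. *If a feasible convex system $h_i\le0$ has equality set $K$, then every solution of the subsystem $h_i\le0$, $i\in K$, satisfies that subsystem with equality.*

PROOF. Averaging gives a solution $\bar x$ of the full system with $h_i(\bar x)<0$ for all $i\notin K$. A small step from $\bar x$ towards a solution of the subsystem remains feasible, and inherits any strict inequality of that solution. ∎

The next lemma is the source of the number $\beta$. Its proof uses the idea behind Glaeser's inequality for nonnegative functions [10].

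LEMMA 2.3. *Let $H$ be smooth and convex with $H(0)=0$. If $x,z$ range over a bounded set and $z^T\nabla H(0)=z^T\nabla^2H(0)x=0$, then*
$$z^T\nabla H(x+z)\ge\tfrac12H(z)-C|x|^2|z|.$$

PROOF. The function $\omega(x)=z^T(\nabla H(x+z)-\nabla H(x))$ is nonnegative by convexity, and its second derivatives are $O(|z|)$. Therefore
$$\omega(x)\ge\tfrac12\big(\omega(0)+\omega(2x)\big)-C|x|^2|z|\ge\tfrac12\omega(0)-C|x|^2|z|.$$
Finally $\omega(0)=z^T\nabla H(z)\ge H(z)$, and $z^T\nabla H(x)=O(|x|^2|z|)$. ∎

## 3. Approximate optimality conditions

Let (MP) be convex or fractional, and translate so that $x^*=0$. Let $A$ consist of $Q$ and the constraints binding at $0$. For an objective put $\varphi_i=f^i-f^i(0)$ and $h_i=l^i\varphi_i$, with $l^i=1$ in the convex case. For a constraint put $\varphi_j=h_j=g^j$. Every $h_i$, $i\in A$, is a convex polynomial vanishing at $0$.

For duals without cones take $I_0=\emptyset$ and $V_0=\mathbb R^n$. For (D1) and (D3) take $I_0=Q^=(0)\cup P^=$ and $V_0=\bigcap_{i\in I_0}D(h_i)$. We seek $u\in V_0\cap X$ and $\nu\ge0$ with

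$$\sum_{i\in A}\nu_i\nabla\varphi_i(u)\perp V_0,\qquad \nu_i\ge1\quad(i\in Q).\tag{3.1}$$

Dividing by $\Lambda=\sum_Q\nu_i$, and giving the nonbinding constraints zero multipliers, produces $(\lambda,y)$ of size $\lesssim\max\nu_i$.

This point satisfies all the dual constraints except possibly the sign conditions. Indeed, for the duals with cones the functions indexed by $I_0$ have the same values at $u$ as at $0$. Lemma 2.2 then gives $Q^=(u)\supset Q^=(0)$, so the polar cone at $u$ contains $V_0^\perp$.

If $Q\subset I_0$, the point $u=0$, $y=0$ attains $f(0)$ with any $\lambda$. We therefore assume $Q\not\subset I_0$.

The successive reduction in the next lemma is of the kind used in [1, 5, 15, 19]. Parts (c) and (d) are needed to obtain exact exponents.

LEMMA 3.1. *There are disjoint nonempty sets $I_1,\dots,I_s\subset A\setminus I_0$, called levels, numbers $\mu_i>0$, and subspaces $Z_k$ with*
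$$V_{k-1}=Z_k\oplus V_k,\qquad V_k=V_{k-1}\cap\bigcap_{i\in I_k}D(h_i),$$
*for which the functions*
$$L_k=\sum_{I_k}\mu_ih_i,\qquad G_k=\sum_{I_k}(h_i)_+,\qquad H_k=\sum_{I_k}\mu_i(e^{h_i}-1)$$
*have the following properties.*

(a) *$Q\subset I_0\cup\dots\cup I_s$, the set $I_s$ meets $Q$, and $L_k\ge0$ on $V_{k-1}$.*

(b) *For $z\in Z_k$ with $|z|\le1$, we have $\sum_{I_k}|h_i(z)|\lesssim G_k(z)$ and $|z|^d\lesssim\min\{G_k(z),H_k(z)\}$.*

(c) *$z^T\nabla H_k(0)=z^T\nabla^2H_k(0)x=0$ for $z\in Z_k$ and $x\in Z_1+\dots+Z_{k-1}$.*

(d) *For* (D1) *and* (D3), *if $s\ge2$ then $I_0\cup I_1$ contains a constraint and has at least two elements. In particular $s\le m-1$ for these duals.*

PROOF. (a) Suppose $I_0,\dots,I_{k-1}$ have been chosen and an objective remains. By efficiency, no direction in $V_{k-1}$ has negative inner product with all the remaining gradients $\nabla h_i(0)$. Gordan's theorem gives a nontrivial nonnegative combination of these gradients orthogonal to $V_{k-1}$. Let $I_k$ be its support and $\mu_i$ its coefficients. Convexity gives $L_k\ge0$ on $V_{k-1}$. Stop when no objective remains.

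(b) The first estimate follows from $L_k\ge0$. On the unit ball of $Z_k$, both $G_k$ and $H_k$ therefore dominate a positive multiple of $L_k+\sum_{I_k}h_i^2$.

By Lemma 2.1, the zeros of $L_k$ in $Z_k$ form a subspace $N$, and each $h_i$, $i\in I_k$, is affine along $N$. Write $z=z'+z''$ with $z''\in N$ and $z'\perp N$. Then
$$L_k(z)=L_k(z')\gtrsim|z'|^d,\qquad h_i(z)=h_i(z')+\nabla h_i(0)^Tz''.$$
Since $N\cap V_k=\{0\}$, it follows that $|z''|\lesssim|z'|+\max_{I_k}|h_i(z)|$. Hence $|z|^d\lesssim L_k(z)+\sum_{I_k}h_i(z)^2$.

(c) The gradient condition holds because $\nabla H_k(0)=\nabla L_k(0)$. The matrix $B_k=\nabla^2H_k(0)$ is positive semidefinite, and its kernel contains $V_k$.

Choose $Z_s,\dots,Z_1$ in that order. To obtain $Z_l$, start with a basis of a complement of $V_l$ in $V_{l-1}$. For $k=l+1,\dots,s$ in turn, subtract from each basis vector an element of $Z_k$ so as to make it $B_k$-orthogonal to $Z_k$. This is possible by semidefiniteness. Later corrections lie in $V_k$ and preserve the orthogonality. All corrections lie in $V_l$, so the new vectors still span a complement.

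(d) Suppose $I_0\cup I_1\subset Q$, and take $r\in I_s\cap Q$. By Lemmas 2.2 and 2.1, every solution of $h_i\le0$, $i\in Q\setminus\{r\}$, lies in $V_0$. There $L_1\ge0$, which forces $h_i=0$ for $i\in I_1$. Thus $I_1\subset Q^=(0)\subset I_0$, a contradiction. If $I_0\cup I_1$ were a single constraint $j$, then $I_0=\emptyset$ and $g^j\ge0$ everywhere. This gives $j\in P^=\subset I_0$, again a contradiction. ∎

For $u\in V_0$ write $u=z_1+\dots+z_s+v$ with $z_k\in Z_k$ and $v\in V_s$. Put $u_k=z_1+\dots+z_{k-1}$. On bounded sets,

$$h_i(u)=h_i(u_k+z_k)=h_i(z_k)+O(|u_k|),\qquad i\in I_k.\tag{3.2}$$

THEOREM 3.2. *Let* (MP) *be convex and let $S\subset\{1,\dots,s-1\}$. There are constants $K\ge1\ge\kappa>0$ with the following property. Let $\varepsilon$ be small, let $\rho_0=0$, and, if $s\ge2$, choose positive $\rho_1,\dots,\rho_{s-1}$ with $\rho_{s-1}=\varepsilon$ and*
$$\rho_{k-1}\le\kappa\rho_k^{\beta}\ \ (k\in S),\qquad \rho_{k-1}\le\kappa\rho_k^{d}\ \ (k\notin S),\qquad 2\le k<s.\tag{3.3}$$
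*Put $w_s=1$ and $w_k=Kw_{k+1}\rho_k^{1-d}$. Then* (3.1) *has a solution such that:*

(a) *$|u_k|\lesssim\rho_{k-1}$, and $|h_i(u)|\lesssim\varepsilon$ whenever $\nu_i>0$;*

(b) *$\nu_i\lesssim w_k$ for $i\in I_k$, $k\ge1$, while the remaining objectives have multiplier $1$ and the remaining constraints have multiplier $0$;*

(c) *if $k\in S$ and $i\in I_k$, then $\nu_i\ge w_k\mu_ie^{h_i(u)}$, with equality for constraints;*

(d) *if $k\notin S$, then $\nu_jg^j(u)\ge0$ for each constraint $j\in I_k$.*

PROOF. For $k<s$ let $\Phi_k=H_k$ if $k\in S$, and $\Phi_k=G_k$ otherwise. Let $\Phi_s=\sum_Qh_i+K_0G_s$. By Lemma 3.1(b), $K_0>0$ can be chosen so that $\Phi_s\ge G_s$ on the unit ball of $Z_s$. Let $u$ minimise $\Phi=\sum w_k\Phi_k$ over the set
$$v=0,\qquad|z_s|\le1,\qquad|z_k|\le\rho_k\quad(k<s).$$
We show that none of the norm bounds is attained.

Only $\Phi_s$ depends on $z_s$, so $\Phi_s(u)\le\Phi_s(u_s)\lesssim\varepsilon$. Hence $G_s(z_s)\lesssim\varepsilon$. Lemma 3.1(b) gives $|z_s|<1$ and, with (3.2), $|h_i(u)|\lesssim\varepsilon$ for $i\in I_s$. For earlier levels the same estimate follows from $|u_s|\lesssim\varepsilon$.

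Suppose $|z_k|=\rho_k$ for some $k<s$, and take one-sided derivatives at $u$ in the direction $-z_k$. If $k\in S$, Lemmas 2.3 and 3.1 bound the derivative of $\Phi_k$ above by
$$-c\rho_k^d+C\rho_{k-1}^2\rho_k .$$
If $k\notin S$, convexity bounds it above by
$$G_k(u_k)-G_k(u)\le-c\rho_k^d+C\rho_{k-1}.$$
Since $2\beta\ge d-1$, both bounds are at most $-c\rho_k^d/2$ when $\kappa$ is small. Earlier terms of $\Phi$ do not depend on $z_k$, and later terms contribute at most $Cw_{k+1}\rho_k$. Here $c$ and $C$ are independent of $K$ and $\kappa$. The derivative of $\Phi$ is thus at most $(C-cK/2)w_{k+1}\rho_k$, which contradicts minimality when $K$ is large.

Since $\Phi$ is convex and constant along $V_s$, the point $u$ minimises it on $V_0$. The subdifferential sum rule now gives (3.1) and (a)–(d). For (d), note that $(h_j)_+$ contributes a zero multiplier when $h_j(u)<0$. ∎

## 4. Duality for convex programs

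The lower bounds use a modification of the chain $x_k^d\le x_{k-1}$, which is familiar from the study of error bounds (see [4]). The modification couples consecutive variables. Define

$$\psi(a,b)=\begin{cases}(b-a)^2,&d=2,\\ b^d+a^2(1-b)^2+16a^2+a^4,&d\ge4.\end{cases}$$

This polynomial is convex. For $d\ge4$ we have $\psi_{aa}\ge32+12a^2$ and $\psi_{bb}\ge12b^{d-2}+2a^2$, so
$$\psi_{aa}\psi_{bb}\ge16a^2(4+9b^{d-2})\ge16a^2(1-b)^2=\psi_{ab}^2 .$$
The *chain of length $M\ge2$* has variables $x_1,\dots,x_{M-1}$, with $x_0=0$, and consists of
$$c_k=\psi(x_{k-1},x_k)-x_{k-1}\quad(1\le k<M),\qquad c_M=-d\,x_{M-1}.$$
The inequalities $c_k\le0$ force $x=0$. Thus $0$ is efficient however the chain is divided into objectives and constraints. Also $c_2,\dots,c_M$ are negative at $(\delta,\dots,\delta)$ for small $\delta>0$.

LEMMA 4.1. *Suppose $\sum w_k\nabla c_k(x)=0$, with $w\ge0$ and $w_M>0$, and suppose $c_i(x)-c_M(x)\le2\varepsilon$ for some $i<M$. If $\varepsilon$ is small, then all $w_k$ are positive, $0<x_1\le\dots\le x_{M-1}\le2\varepsilon$, and*
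$$w_{k+1}\lesssim w_kx_k^{d-1},\qquad x_{k-1}\lesssim x_k^\beta\qquad(k<M).$$
*If moreover $c_k(x)\ge0$, then $x_{k-1}\le2x_k^d$.*

PROOF. Stationarity says that $w_{M-1}\psi_b(x_{M-2},x_{M-1})=dw_M$ and
$$w_k\psi_b(x_{k-1},x_k)=w_{k+1}\big(1-\psi_a(x_k,x_{k+1})\big),\qquad k\le M-2.$$

Let $d=2$. Then $\psi_b=-\psi_a=2(b-a)$. Backward induction gives $w_k>0$ and $x_k>x_{k-1}$ for all $k<M$, whence $w_{k+1}\le2w_kx_k$. The last assertion follows from $\psi(x_{k-1},x_k)\le x_k^2$.

Let $d\ge4$ and $\eta=1/(20d)$. Positivity of $\psi_b=db^{d-1}-2a^2(1-b)$ implies $b>0$, so $x_{M-1}>0$. If also $b\le\eta$, it implies
$$a^2<db^{d-1}\le b^2,\qquad|\psi_a|\le38|a|<\tfrac12 .$$
Hence, when $x_{M-1}\le\eta$, backward induction gives positivity, monotonicity and the two estimates displayed in the lemma. The last assertion follows from $\psi(a,b)\le b^d+18a^2\le b^d+a/2$.

It remains to bound $x_{M-1}$. In the cases just treated, $c_i\ge-x_{i-1}\ge-x_{M-1}$. If $d\ge4$ and $x_{M-1}>\eta$, then
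$$c_i\ge16x_{i-1}^2-x_{i-1}\ge-1/64\ge-(d-1)x_{M-1}.$$
So in every case $x_{M-1}\le c_i-c_M\le2\varepsilon$, which is below $\eta$ for small $\varepsilon$. ∎

THEOREM 4.2 (Classical duals). *On convex programs satisfying Slater's condition, the dual* (M$_J$) *with $|J|=t$ has exponent*
$$d^t(1+\sigma_{p+q-t})-1 .$$
*In particular,* (W) *has exponent $\sigma_{p+q}$ and* (MW) *has exponent $d^p(1+\sigma_q)-1$. The exponent of* (MW) *is unchanged if Slater's condition is dropped.*

PROOF. (Upper bound) In Theorem 3.2, let $S$ consist of the levels $k<s$ that do not meet $J$, and take equality in (3.3). The sign conditions hold by part (d). At most $t$ steps in (3.3) use the power $d$, and $s\le m$. Thus (2.2) gives $w_1\lesssim\varepsilon^{-\theta(t,m)}$. This proves the bound for (MW) without any constraint qualification.

For general $J$, put $Y=\sum_P\nu_j$. The point $u$ minimises $\sum\nu_ih_i$ on $V_0$. Comparison with a Slater point gives
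$$-C\varepsilon(\Lambda+Y)\le C\Lambda-cY.\tag{4.1}$$
Hence $Y\lesssim\Lambda$, and each term $y_jg^j(u)$ is $O(\varepsilon)$.

(Lower bound) In the chain of length $m$, take $c_1,\dots,c_{q-1},c_m$ as objectives and $c_q,\dots,c_{m-1}$ as constraints. Let $J$ index the last $t$ constraints. Slater's condition holds.

Let $x$, with multipliers $w_k$, be an $\varepsilon$-solution. The common Lagrangian term cancels between two components of the dual objective, so $c_1(x)-c_m(x)\le2\varepsilon$ and Lemma 4.1 applies. The sign conditions give $c_k(x)\ge0$ for $m-t\le k<m$. Therefore
$$x_{m-1-l}\lesssim\varepsilon^{a_l},\qquad a_l=d^{\min\{l,t\}}\beta^{\,l-\min\{l,t\}}.$$
The size is at least $w_1/w_m\gtrsim\prod_{k<m}x_k^{1-d}\gtrsim\varepsilon^{-\theta(t,m)}$. ∎

THEOREM 4.3 (Duals with cones). *On convex programs, with or without Slater's condition,* (D1) *has exponent $\sigma_{p+q-1}$ and* (D3) *has exponent $d^{p-1}(1+\sigma_q)-1$.*

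PROOF. (Upper bound) Use the preceding construction. By Lemma 3.1(d), $s\le m-1$ and at most $p-1$ of the levels $2,\dots,s-1$ contain constraints. The exponents of $w_1$ are thus at most $\theta(0,m-1)$ and $\theta(p-1,m-1)$, respectively.

For (D1) we must again arrange that $Y\lesssim\Lambda$. If $Q^=(0)=\emptyset$, then $V_0$ contains the feasible set. It therefore contains a point at which all constraints outside $P^=$ are strict, and (4.1) applies. Otherwise add $w_1$ to $\nu_i$ for one $i\in Q^=(0)$. This preserves (3.1) and gives $Y\lesssim w_1\le\Lambda$.

(Lower bound) Take the chain of length $m-1$ and a new variable $\xi$. Use the objectives
$$\xi,\quad \xi+c_2,\ \dots,\ \xi+c_{q-1},\quad \xi+c_{m-1},$$
and the constraints $c_1-\xi\le0$ and $c_k\le0$ for $q\le k\le m-2$. The origin is efficient and Slater's condition holds, so $P^=$ is empty. Decreasing $\xi$ decreases every objective, so $Q^=(u)$ is empty for every $u$. The polar cone is therefore always $\{0\}$.

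Stationarity in $x$ is the equation of Lemma 4.1, and $c_{m-1}$ is the difference of two objectives. As in that lemma, $x_{m-2}>0$, so an $\varepsilon$-solution has $0<x_{m-2}\le2\varepsilon$. The hypothesis on $c_i-c_M$ served only to prove this bound, so the conclusions of the lemma hold. The product estimate in Theorem 4.2 now gives $\theta(0,m-1)$ for (D1) and $\theta(p-1,m-1)$ for (D3). ∎

THEOREM 4.4 (Wolfe dual without constraint qualification). *On the class of all convex programs,* (W) *has exponent*
$$\sigma_{q+1}+(d^{p-1}-1)\big(1+(d-1)\beta^{q-1}\big).$$

PROOF. Put $b_r=1+(d-1)\beta^r$. For $1\le j\le p$ and $r=m-1-j$, let $\Theta_j$ be $d-1$ times the sum of the $m-1$ numbers
$$1,\beta,\dots,\beta^r,\quad b_r,db_r,\dots,d^{j-2}b_r,$$
the second group being empty if $j=1$. Since $\beta^r\le b_{r-1}$ and $b_r\le db_{r-1}$, termwise comparison gives $\sigma_m=\Theta_1\le\dots\le\Theta_p$. The asserted exponent is $\Theta_p$.

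(Upper bound) Let $I_{j+1}$ be the first level containing an objective, so that $j\le p$. If $j=0$, take $S=\{1,\dots,s-1\}$ and equality in (3.3). Then $Y\lesssim w_1\lesssim\Lambda$, and the exponent is at most $\sigma_m$.

If $j\ge1$, take $S=\{j,\dots,s-1\}$. Take equality in (3.3), except that $\rho_{j-1}=\kappa\varepsilon\rho_j^{d-1}$ when $j\ge2$. Then $w_1\lesssim\varepsilon^{-\Theta_j}$ and $\Lambda\gtrsim w_{j+1}$.

Consider $\Gamma=\sum_P\nu_ig^i(u)$. Levels before $j$ contribute nonnegative terms, and levels after $j$ contribute $O(\varepsilon w_{j+1})$. Since $te^t\ge t$, level $j$ contributes at least
$$w_jL_j(u)\ge-Cw_j\rho_{j-1}\ge-C'\varepsilon w_{j+1}.$$
On the other hand, $u$ minimises $\sum\nu_ih_i$, which vanishes at $0$. So $\Gamma\le-\sum_Q\nu_ih_i(u)\lesssim\varepsilon\Lambda$. Hence $y^Tg(u)=\Gamma/\Lambda=O(\varepsilon)$.

(Lower bound) In the chain of length $m$, let $c_1,\dots,c_p$ be the constraints and the rest the objectives. Lemma 4.1 applies to an $\varepsilon$-solution with $i=p+1$. Since $\sum_{k>p}w_k=1$, it gives
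$$w_{p+1}\gtrsim1,\qquad w_p\gtrsim\varepsilon^{-(d-1)\beta^{q-1}},\qquad w_p/w_m\gtrsim\varepsilon^{-\sigma_{q+1}}.$$
This settles the case $p=1$.

For $p\ge2$ put $\delta=4\varepsilon/w_p\lesssim\varepsilon^{b_{q-1}}$. Define a point $v$ by $v_k=0$ for $k\ge p$, $v_{p-1}=\delta$, and $v_{k-1}=2v_k^d$ for $2\le k<p$. Then $c_1(v)\lesssim\delta^{d^{p-1}}$, $c_p(v)\le-\delta/2$, and every other $c_k(v)$ is nonpositive. The dual point minimises $\sum w_kc_k$, with value at least $-\varepsilon$. Consequently
$$-\varepsilon\le Cw_1\delta^{d^{p-1}}-2\varepsilon .$$
Thus $w_1/w_p\gtrsim\delta^{1-d^{p-1}}$, and $w_1/w_m\gtrsim\varepsilon^{-\Theta_p}$. ∎

REMARKS. (i) The smallest example in Theorem 4.3 is to minimise $(\xi,\xi-2x)$ subject to $x^2\le\xi$. It contradicts the necessity parts of Theorems 3.4 and 3.5 of [9], and the strong duality Theorems 4.2 and 4.4 there. The reason is that the equality set of the combined system of objectives and constraints can be larger than $Q^{r=}(x^*)\cup P^=$.

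(ii) The result for (D1) concerns only the values it attains, since (D1) can also violate weak duality. For $f^1=f^2=x^2$ and $g=1-x$, the polar cone at $u=0$ is $\mathbb R$, and every $y\ge0$ is feasible.

(iii) In the example of Theorem 4.2, every minimiser of a positively weighted sum of the objectives over the feasible set yields a feasible point of (MW). So properly efficient values within $\varepsilon$ of $f(x^*)$ require a ratio of weights at least of order $\varepsilon^{1-d^p(1+\sigma_q)}$.

## 5. Duality for fractional programs

Fractional programs are among the nonconvex applications proposed in [9]. For $q\ge3$ the denominators increase the exponent, even when $d=2$.

THEOREM 5.1. *Consider fractional programs and efficient points $x^*$ such that no other feasible point has the value $f(x^*)$. With or without Slater's condition,* (MW) *has exponent $d^{q-2}(d^{p+1}-1)$ and* (D3) *has exponent $d^{q-2}(d^p-1)$.*

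PROOF. Put $M=m$ for (MW) and $M=m-1$ for (D3). The asserted exponent is $\theta=d^{M-1}-d^{q-2}\ge1$.

(Upper bound) Lemma 3.1 gives $s\le M$. We choose weights $w_k$ and a scale $\tau$ in two cases.

*Case 1: $q=2$ or $s<M$.* Put $\tau=\varepsilon$ and $w_k=\varepsilon^{1-d^{s-k}}$.

*Case 2: $q\ge3$ and $s=M$.* Now $I_0,\dots,I_s$ exhaust $A$, the levels $I_2,\dots,I_s$ are singletons, and $I_0\cup I_1$ contains at most one objective. Let $I_r=\{i_r\}$ be the last level before $I_s$ containing an objective. Then $r\ge q-1\ge2$. Put $\tau=1$, $w_k=\varepsilon^{1-d^{s-k}}$ for $k\ge r$, and $w_k=w_{k+1}^d$ for $k<r$.

In both cases
$$w_s=1,\qquad w_1\le\varepsilon^{-\theta},\qquad \tau/w_k\le(\tau/w_{k+1})^d.\tag{5.1}$$
Define
$$\Pi=\sum_{k<s}w_k\sum_{I_k}(\varphi_i)_++\varepsilon^{-1}\sum_A(\varphi_i)_+,\qquad \Psi=\Pi+\sum_Q\varphi_i+w_r\varphi_{i_r},$$
omitting the last term of $\Psi$ in Case 1. Let $u$ minimise $\Psi$ on a small fixed closed ball about $0$ in $V_0\cap X$. On this ball $\varphi_i$ and $h_i$ have the same sign and comparable magnitudes.

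By (3.2), $L_k(u)\ge-C|u_k|$. Hence
$$|\varphi_i(u)|\lesssim G_k(u)+|u_k|,\qquad i\in I_k,\tag{5.2}$$
and $\varphi_i(u)\ge-C|u_k|$ if $I_k=\{i\}$. Since $\Psi(u)\le0$ and $G_k(u)\lesssim\varepsilon\Pi(u)$, it follows that $\Pi(u)\lesssim\max_kw_k|u_k|$.

Put $E=1+\Pi(u)/\tau$. For $k<s$, Lemma 3.1(b) gives $|z_k|^d\lesssim\Pi(u)/w_k+|u_k|$. Induction using (5.1) yields $|u_k|\lesssim E^{1/d}\tau/w_k$ for $k\le s$. Thus $E\lesssim E^{1/d}$, and
$$\Pi(u)\lesssim\tau,\qquad|u_k|\lesssim\tau/w_k.\tag{5.3}$$

In particular $\varphi_i(u)\le C\varepsilon$ for all $i\in A$. The uniqueness assumption forces $u\to0$ as $\varepsilon\to0$, so $u$ is eventually interior to the ball. The directional derivative of $\Psi$ at $u$ is then sublinear and nonnegative on $V_0$, and separation gives (3.1). Each term $(\varphi_i)_+$ contributes its coefficient times a number in $[0,1]$, which is $0$ if $\varphi_i(u)<0$ and $1$ if $\varphi_i(u)>0$. So the sign conditions hold and the size is $O(\varepsilon^{-\theta})$.

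It remains to bound the objectives from below. In Case 1, (5.2) and (5.3) suffice. In Case 2 they give
$$|\varphi_i(u)|\lesssim1/w_k\le\varepsilon,\qquad i\in I_k,\ 1\le k\le r.\tag{5.4}$$
Only the objective in $I_s$ remains. We may assume that its value $\varphi_i(u)$ is negative, so that its multiplier is $1$. Then $\nu_i\lesssim w_k$ on every level $I_k$.

For $r\le k<s$ put $\rho_k=\varepsilon^{d^{s-1-k}}$, so that $w_{k+1}/w_k=\rho_k^{d-1}$. Take the inner product of the sum in (3.1) with $z_k$, using
$$\nabla\varphi_i=(\nabla h_i-\varphi_i\nabla l^i)/l^i\qquad(i\in Q).$$
Levels after $k$ contribute $O(w_{k+1}|z_k|)$. The remaining terms involving $\nabla l^i$ contribute $O(|z_k|)$, by (5.4). For earlier levels $z_k^T\nabla h_i=0$. For $I_k=\{i\}$, convexity and Lemma 3.1(b) give $z_k^T\nabla h_i(u)\ge c|z_k|^d-C|u_k||z_k|$. Consequently, if $\nu_i\ge w_k$, then
$$|z_k|^{d-1}\lesssim\rho_k^{d-1}+|u_k|.\tag{5.5}$$

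This applies when $k=r$, where $|u_r|\lesssim1/w_r\le\rho_r^{d-1}$. It gives $|u_{r+1}|\lesssim\rho_r$. For $r<k<s$ the level is a constraint. Either (5.5) applies, or the constraint is nonpositive at $u$ and $|z_k|^d\lesssim|u_k|$. As $\rho_{k-1}=\rho_k^d$, induction gives $|u_{k+1}|\lesssim\rho_k$ in both situations. Hence $|u_s|\lesssim\varepsilon$, and the last objective satisfies $\varphi_i(u)\ge-C\varepsilon$.

(Lower bound) Use variables $x_1,\dots,x_{M-1}$, and put $z=x_{M-1}$, $x_0=0$, $X=\{z<1\}$ and $a_k=x_k^d-x_{k-1}$. For (MW) take the objectives
$$a_1,\quad\frac{a_2}{1-z},\ \dots,\ \frac{a_{q-1}}{1-z},\quad-z,$$
and the constraints $a_k\le0$ for $q\le k<M$. For (D3) replace the objective $a_1$ by a new variable $\xi$ and add the constraint $a_1-\xi\le0$.

Both programs satisfy Slater's condition, and $0$ is the only feasible point with $f\le0$. In the second, the objective gradients are everywhere linearly independent, being triangular in $\xi,x_1,\dots,x_{q-2},z$. So $Q^=(u)$ is always empty and the polar cone is $\{0\}$.

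At an $\varepsilon$-solution we have $|z|\le\varepsilon$. Let $w_k$ be the multiplier of the function containing $a_k$, divided by $1-z$ when $2\le k<q$. Let $\lambda_q$ be the multiplier of $-z$, and define $w_M=dw_{M-1}z^{d-1}$. Stationarity gives
$$w_{k+1}=dw_kx_k^{d-1}\quad(k<M),\qquad w_M+\frac1{1-z}\sum_{k=2}^{q-1}w_ka_k=\lambda_q.\tag{5.6}$$
Put $e_k=w_kx_k^d\ge0$. Then $w_ka_k=e_k-de_{k-1}$ for $k\ge2$, and the sign conditions imply $e_{q-1}\le e_{M-1}=w_Mz/d$. Substitution in (5.6) gives
$$(1-z)\lambda_q+\sum_{k\le q-2}e_k\le(1-z+z/d)\,w_M .$$
Thus $w_M>0$, and by (5.6) all $w_k$ and $x_k$, $k\ge1$, are positive. Rescale the multipliers so that $w_M=1$. Then $\lambda_q\le2$, and $e_k\le1$ for $k\le q-2$.

The sign conditions give $x_{k-1}\le x_k^d$ for $q\le k<M$, so $w_{q-1}\gtrsim\varepsilon^{1-d^{M-q+1}}$. For $k\le q-2$, the bound $e_k\le1$ gives $w_{k+1}\le dw_k^{1/d}$. The size is therefore at least
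$$w_1/\lambda_q\gtrsim w_{q-1}^{\,d^{q-2}}\gtrsim\varepsilon^{-\theta}.\qquad∎$$

REMARKS. (i) In Theorems 4.3 and 5.1, the exponent of a dual with cones is obtained from that of the classical dual under Slater's condition by replacing $p$ with $p-1$. For $q=1$, by contrast, the cones give exact duality for convex programs [12].

(ii) All the lower bounds are attained with $p+q-1$ variables, and they hold for every $\varepsilon$-solution, whether or not it is near $x^*$. The constants in the upper bounds depend on $x^*$, and no uniformity over the efficient set is claimed.
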